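# On Sharp Accuracy Thresholds for the Local Stability of Idealized CNI-CGAN Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Classifier-Noise-Invariant Conditional GAN (CNI-CGAN) estimates the confusion matrix of a classifier on its own generated samples and feeds the estimate back through a moving average. Its known guarantee describes the optimum. We determine how far this guarantee extends to the training loop, in a population model with disjoint classes, a fixed classifier, class-conditional noise and exact generator updates. Under total variation, the clean solution is locally stable whenever every class has accuracy above $1/2$. Under Jensen–Shannon divergence, for confusion matrices with positive entries, the corresponding threshold is $(5+\sqrt5)/10\approx72.36\%$. Both thresholds are sharp in the worst case, already for uniform priors and with an auxiliary loss at the published hyper-parameters. Finally, no accuracy below $100\%$ guarantees global convergence under Jensen–Shannon divergence. With highly imbalanced priors and the auxiliary loss off, training from the identity matrix can lose a rare class permanently.

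**Keywords:** PU Learning · Robust Generation · Label Noise · Stability.

## 1 Introduction

When class labels are scarce, a conditional generator can be trained on pseudo labels from a Positive-Unlabeled (PU) classifier. It then has to be corrected for the classifier's mistakes. If the confusion matrix is known, one can corrupt the generated labels in the same way before the discriminator sees them [2,3]. A related correction exists for diffusion models [4]. For an unknown matrix, Yu et al. [1] proposed CNI-CGAN, which measures the confusion matrix on the generator's own samples. They proved that an optimal generator is clean up to a permutation of labels. Their experiments suggest that the initial accuracy of the classifier hardly affects the final result.

This design creates a feedback loop. An error of the generator biases the estimated matrix, and the next generator is fitted to that biased matrix. A theorem about the optimum does not say whether the error shrinks or grows. The same is true of the approximation bounds in [2] and of identifiability results for learned transition matrices [5].

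Other feedback loops have been analyzed. Bertrand et al. [6] give a sufficient condition for local stability when a generative model is retrained on its own samples. Perdomo et al. [7] study repeated risk minimization when the data react to the model. Mescheder et al. [8] study the gradient dynamics between generator and discriminator. We follow these works in treating training as a dynamical system near the desired fixed point. We know of no such analysis for the confusion-matrix update of CNI-CGAN.

In this paper, we find the accuracy that this update needs, in the idealized model of Section 2.1. The worst-case threshold for local stability is $1/2$ for total variation. For Jensen–Shannon divergence and positive confusion matrices it is $(5+\sqrt5)/10$. Just below each threshold we construct an unstable instance. We then show that local convergence cannot in general be improved to global convergence, using an instance with extreme class imbalance and no auxiliary loss. All our examples have invertible confusion matrices, so their optima are as described in [1]. The failures come from the loop.

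## 2 Our Analysis

### 2.1 The Training Loop

**Problem Setting.** There are $m=K+1$ classes with disjoint supports and positive priors $\pi_i$. Put $\Pi=\mathrm{diag}(\pi)$. As in the proof in [1], the generator's input label has law $\pi$. A fixed classifier gives a sample of class $i$ the pseudo label $j$ with probability $C_{ij}$, wherever in the class the sample lies. Its *accuracy* is
$$a(C)=\min_i C_{ii}.$$

Let $P_{yi}$ be the probability that the generator outputs class $i$ on label $y$. Let $M$ be the current estimate of the confusion matrix, called $\tilde C$ in [1]. The real and generated laws of the pair (class, noisy label) are
$$A=\Pi C,\qquad B=P^\top\Pi M .$$
All of $C,P,M$ are row-stochastic. We write $C_i$ for a row of $C$ and $\|\cdot\|$ for the largest $\ell_1$ norm of a row.

**D-Step.** The discriminator is unrestricted. The measuring functions $\phi(t)=t$ and $\phi(t)=\log t$ then give total variation (TV) and Jensen–Shannon (JS) divergence, up to affine normalization. By data processing, an unrestricted generator does best by sampling from the true distribution within each class. The loss therefore reduces to one of
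$$L_{\rm TV}=\sum_{i,j}(A_{ij}-B_{ij})_+,\qquad L_{\rm JS}=\sum_{i,j}A_{ij}\,f\!\left(\frac{B_{ij}}{A_{ij}}\right),$$
where $2f(t)=t\log t-(1+t)\log\frac{1+t}2$.

**G-Step.** A *best response* to $M$ is a stochastic matrix $P$ minimizing
$$L(P;M)+\beta\max\{\kappa-\tfrac1m\operatorname{tr}(PC),\,0\}.$$
The second term is the auxiliary loss of [1], with $\beta\ge0$ and $\kappa\in(0,1)$.

**Procedure.** Fix $\lambda\in(0,1)$. A *run* starts from some $M_0$, chooses a best response $P_t$ to $M_t$, and sets
$$M_{t+1}=\lambda M_t+(1-\lambda)P_tC. \tag{1}$$
Ties may be broken arbitrarily. The values used in [1] are $\kappa=0.75$, $\beta=5$ and $\lambda=0.99$.

The *clean solution* is $(P,M)=(I,C)$. It is *stable* if, for each of its neighborhoods, all runs with $M_0$ close enough to $C$ stay in that neighborhood and converge to $(I,C)$. It is *unstable* if some fixed neighborhood is left by runs with $M_0$ arbitrarily close to $C$.

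### 2.2 Theoretical Guarantees and Their Limits

**Theorem 1 (Threshold for Total Variation).** *Let $L=L_{\rm TV}$ and $\lambda\in(0,1)$.*

*(1) If $\gamma=2a(C)-1>0$, the clean solution is stable for all priors and all $\beta,\kappa$. Every run with $\|M_0-C\|\le\gamma^3\min_i\pi_i/8$ satisfies*
$$\sum_y\pi_y\bigl(1-(P_t)_{yy}\bigr)\le\frac2\gamma\Bigl(1-\frac{(1-\lambda)\gamma}2\Bigr)^t\|M_0-C\|.$$

*(2) Let $a_0<1/2$ and $m\ge5$. Let the priors be uniform, and suppose $\beta=0$ or $\kappa\le1-5/m$. There is an invertible $C$ with $a(C)\ge a_0$, each diagonal entry being strictly largest in its row and column, with the following property. Runs started arbitrarily close to $C$ converge to a generator that always outputs a wrong class on five of the labels.*

With $m=5$ and $\beta=0$, every label is wrong in the limit. Part (2) covers $\kappa=0.75$ once $m\ge20$. The proof is in Appendix A.

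The logarithmic measuring function needs a more accurate classifier.

**Theorem 2 (Threshold for Jensen–Shannon Divergence).** *Let $L=L_{\rm JS}$, $\lambda\in(0,1)$ and $a^*=(5+\sqrt5)/10$.*

*(1) If all entries of $C$ are positive and $a(C)>a^*$, the clean solution is stable for all priors and all $\beta,\kappa$, and the convergence is geometric.*

*(2) For every $a\in[0.7,a^*)$ there are $m$ and an invertible matrix $C$ with positive entries and $a(C)=a$ such that, under uniform priors, the clean solution is unstable for all $\beta\ge0$ and $\kappa\le0.8$.*

The proof is in Appendix B. The number $a^*$ is the larger root of $(2a-1)^2=a(1-a)$. At this accuracy the rows $(a,1-a)$ and $(1-a,a)$ have $\chi^2$-divergence exactly one.

Both positive results assume a good initial estimate. The next theorem shows that, under JS, high accuracy cannot replace this assumption. It starts from $M_0=I$, so the first round is an ordinary conditional GAN on the pseudo labels.

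**Theorem 3 (Failure of Global Convergence).** *Let $L=L_{\rm JS}$, $\beta=0$, $\lambda\in(0,1)$ and $\epsilon\in(0,1/4]$. There are $m$, pairwise distinct and highly imbalanced priors, an invertible $C$ with positive entries and $a(C)\ge1-\epsilon$, and a label $n$ such that every run from $M_0=I$ satisfies*
$$(P_t)_{nn}\le\epsilon\qquad\text{for all }t\ge0.$$

The proof is in Appendix C.

**Comparison with the Optimality Theorem of [1].** For invertible $C$, that theorem says that a generator of zero loss with $M=PC$ is a permutation matrix preserving the priors. In Theorem 3 the priors are distinct, so the clean solution is the only such generator. It is also stable, by Theorem 2(1). Training from the identity still never approaches it.

## 3 Examples

We now give the three constructions. Their properties are verified in the appendices.

### 3.1 Drifting Labels

For Theorem 1(2), index five classes by $\mathbb Z_5$ and put $C_{ij}=c(j-i)$, where
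$$\bigl(c(-2),c(-1),c(0),c(1),c(2)\bigr)\ \propto\ (\rho^2-1,\ \rho^2,\ \rho^2+\rho,\ \rho^2,\ 0) \tag{2}$$
and $\rho>1$ is close to $1$. The other $m-5$ classes are classified perfectly.

Let $P(x)$ send each $y\in\mathbb Z_5$ to class $y-1$ with probability $x$ and to class $y$ otherwise. It fixes the other labels. We show that the best response to $P(x)C$ is $P(p)$, where
$$\frac p{1-p}=\rho\,\frac x{1-x}. \tag{3}$$
Thus each generator update multiplies the odds of a wrong class by $\rho$.

### 3.2 An Amplified Leak

For Theorem 2(2), let $1/\tau$ be a large integer. Take a class $0$ and two groups $S,R$ of $n=\tau^{-3}$ classes each. Write $e_i$ for a point mass and $u_S,u_R$ for the uniform laws on the groups. Set
$$\begin{aligned}
C_0&=a\,e_0+(1-a-\tau)u_S+\tau u_R,\\
C_k&=a\,e_k+(1-a-2\tau^8)e_0+\tau^8(u_S+u_R)&&(k\in S),\\
C_l&=(1-3\tau)e_l+\tau(e_0+u_S+u_R)&&(l\in R).
\end{aligned} \tag{4}$$

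Suppose label $0$ leaks a little into $R$. The best response repairs class $0$ with labels from $S$. To keep the mass of class $0$ correct, it sends an equal amount of label $0$ to $R$. The new leak is about $a(1-a)/(2a-1)^2$ times the old one.

### 3.3 A Lost Class

For Theorem 3, put $\eta=\epsilon/2$. Choose $w\in(0,\eta]$ with $w\log(1+4/w^2)\le\eta/12$, and then $n\ge2$ with $\lambda^n\le w/2$. The classes are $0,\dots,n$, with $\pi_i\propto\delta^i$ for a small $\delta$. Set
$$C_{i0}=\eta\quad(1\le i<n),\qquad C_{i,i+1}=w/4\quad(0\le i<n), \tag{5}$$
and let every other off-diagonal entry be $\delta$.

Almost all samples with pseudo label $i\ge1$ come from class $i-1$. The correction travels down this chain by at most one class per round. By the time it could reach class $n$, the moving average has almost forgotten which class label $n$ belongs to. The resulting trap resembles the bad local optima of Gaussian mixture fitting [9].

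## 4 Discussion and Conclusion

Our results concern a fixed classifier, population losses and exact generator updates. We do not analyze mini-batch noise, restricted networks, or the retraining of the classifier in [1]. Our worst-case examples are therefore compatible with the experiments reported there. We leave open the two endpoint accuracies and the JS threshold for matrices with zero entries. In Theorem 2(2) the neighborhood that is left may be small. In Theorem 3 the lost class has a tiny prior, and we do not know whether a similar loss occurs with balanced classes.

Within this model, the optimality theorem of CNI-CGAN extends to a local convergence theorem above a threshold that depends on the divergence. Neither threshold can be lowered.

## Appendix A. Proof of Theorem 1

We first record two facts that hold for both losses. If $a(C)>1/2$, then $C_{yy}>C_{iy}$ for $i\ne y$. Moving mass from $P_{yi}$ to $P_{yy}$ therefore never increases the auxiliary loss. In particular, every best response satisfies
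$$L(P;M)\le L(I;M). \tag{6}$$
Next, put $V_M(P)=\sum_{y,i}\pi_yP_{yi}(M_{yy}-M_{yi})$. Since $B_{ii}=\sum_y\pi_yP_{yi}M_{yi}$,
$$\sum_i(A_{ii}-B_{ii})=\sum_y\pi_y(C_{yy}-M_{yy})+V_M(P). \tag{7}$$

### Proof of (1)

Write $a=a(C)$ and define the convex function
$$U(M)=\sum_y\pi_y\Bigl[(M_{yy}-C_{yy})_++\sum_{j\ne y}(C_{yj}-M_{yj})_+\Bigr]\le\|M-C\|.$$
Let $P$ be a best response to $M$. The left side of (7) is at most $L(P;M)$, and $L(I;M)=\sum_{y,j}\pi_y(C_{yj}-M_{yj})_+$. So (6) gives $V_M(P)\le U(M)$.

Suppose $\|M-C\|\le\gamma^2/2$. For $i\ne y$ we have $C_{yy}-C_{yi}\ge\gamma$, hence $M_{yy}-M_{yi}\ge(1-\gamma/2)(C_{yy}-C_{yi})$. It follows that
$$V_C(P)\le\frac{U(M)}{1-\gamma/2},\qquad \sum_y\pi_y(1-P_{yy})\le\frac{2U(M)}\gamma. \tag{8}$$

Now $(PC)_{yy}\le C_{yy}$. For $i\ne y$, the term $j=i$ in the following sum vanishes, so
$$\sum_{j\ne y}(C_{yj}-C_{ij})_+\le1-C_{yy}-C_{yi}\le\frac{1-a}a\,(C_{yy}-C_{yi}).$$
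Since $(1-a)/a\le1-\gamma$, convexity and (8) give
$$U(PC)\le(1-\gamma)V_C(P)\le(1-\gamma/2)\,U(M).$$
One step of (1) thus multiplies $U$ by at most $1-(1-\lambda)\gamma/2$.

If also $U(M)\le\gamma^3\min_i\pi_i/8$, then (8) gives
$$\|PC-C\|\le\|P-I\|\le\frac{4U(M)}{\gamma\min_i\pi_i}\le\frac{\gamma^2}2.$$
Both conditions on $M$ therefore persist along the run. The stated bound follows from (8), and stability follows from the last display and (1). ∎

### Proof of (2)

Use (2). As $\rho\downarrow1$, the accuracy $(\rho^2+\rho)/(4\rho^2+\rho-1)$ tends to $1/2$. The eigenvalues of the circulant block tend to $(1+\cos(2\pi k/5))/2>0$, so $C$ is invertible. Also $c(0)$ is strictly the largest value of $c$. Below we omit the normalization of $c$.

Fix $x\in(0,1)$, put $M=P(x)C$, and define $p$ by (3). On the cycle, $M_{yj}=\nu(j-y)$ with $\nu(r)=(1-x)c(r)+x\,c(r+1)$. For $P=P(p)$ and $r=j-i$, the difference $B_{ij}-A_{ij}$ is a positive multiple of
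$$c(r+1)+\rho\,c(r-1)-(1+\rho)c(r).$$
This is negative at $r=0$, zero at $r=\pm1$, and positive at $r=\pm2$ when $\rho$ is close to $1$.

**A dual certificate.** On the cycle put $D_{ij}=d(j-i)$, where
$$d(-1)=p,\qquad d(0)=1,\qquad d(1)=1-p,\qquad d(\pm2)=0.$$
Put $D_{ii}=1$ for the other classes and $D_{ij}=0$ elsewhere. For every stochastic $P$,
$$L(P;M)\ge\sum_{i,j}D_{ij}(A_{ij}-B_{ij})=\sum_{i,j}D_{ij}A_{ij}-\frac1m\sum_{y,i}P_{yi}\,s_{yi}, \tag{9}$$
where $s_{yi}=\sum_jD_{ij}M_{yj}$. By the signs above, equality holds at $P(p)$.

For $y$ outside the cycle, only $s_{yy}$ is positive. For $y$ on the cycle, $s_{yi}=0$ when $i$ is outside it, and
$$s_{y,y-k}=(1-x)h(k)+x\,h(k-1),\qquad h(k)=\sum_rc(r)\,d(r+k).$$
Direct calculation gives
$$\begin{aligned}
h(0)&=2\rho^2+\rho,\\
h(1)&=h(0)-p(1+\rho),& h(2)&=\rho^2-1+(1-p)\rho^2,\\
h(-1)&=h(0)-(1-p)\rho(1+\rho),& h(-2)&=\rho^2-(1-p).
\end{aligned}$$
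By (3), the scores at $k=0$ and $k=1$ are equal. We also have $h(2)<h(1)<h(0)$ and $h(-2)<\rho^2<h(\pm1)<h(0)$. Hence the scores at $k=\pm2$ are below that at $k=1$, and the score at $k=-1$ is below that at $k=0$.

So $P(p)$ minimizes the right side of (9), and therefore minimizes $L$.

**Uniqueness.** Any minimizer uses only maximal scores. It thus fixes the labels outside the cycle and sends $y\in\mathbb Z_5$ only to $y$ or $y-1$. Write $P_{y,y-1}=p+z_y$.

It must also attain equality in (9). As $0<d(1)<1$, this forces $B_{i,i+1}=A_{i,i+1}$, that is, $z_{i+1}\nu(0)=z_i\nu(1)$. Since $0<\nu(1)<\nu(0)$, going around the cycle gives $z=0$.

Under our assumption on $\beta$ and $\kappa$, the auxiliary term vanishes at $P(p)$. Hence $P(p)$ is the unique best response.

**The run.** From $M_0=P(x_0)C$ we get $M_t=P(x_t)C$, where
$$x_{t+1}=\lambda x_t+(1-\lambda)\frac{\rho x_t}{1-x_t+\rho x_t}.$$
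For every $x_0\in(0,1)$ this sequence increases to $1$. So $P_t\to P(1)$. ∎

## Appendix B. Proof of Theorem 2

Let $C$ have positive entries and $a(C)>1/2$. Define
$$\langle v,v'\rangle_i=\sum_j\frac{v_jv'_j}{C_{ij}}.$$
Write $M=XC+Z$ with $X$ stochastic, and put $\sigma=\|X-I\|+\|Z\|$. For a best response $P$, let $F_{ik}=\pi_kP_{ki}/\pi_i$ and
$$\varepsilon_i=\sum_{l\ne i}X_{il},\qquad \xi_i=\sum_{l\ne i}P_{il},\qquad \varphi_i=\sum_{k\ne i}F_{ik}.$$
These are the old outflow of label $i$, its new outflow, and the new inflow into class $i$. For $k\ne i$ put
$$\Gamma_{ki}=\sum_{l\ne i}(X_{il}+F_{il})\langle C_k,C_l\rangle_i-\varepsilon_i-\xi_i+\xi_k-\varphi_k.$$

**Lemma 1 (First-Order Conditions).** *For small $\sigma$, with constants depending only on $C$ and $\pi$, the following hold.*

*(a) $\|P-I\|=O(\sigma)$.*

*(b) If $P_{ki}>0$, then $\Gamma_{ki}\le O(\|Z\|+\sigma^2)$.*

*(c) If $\operatorname{tr}C>m\kappa$, then $\Gamma_{ki}\ge-O(\|Z\|+\sigma^2)$ for all $k\ne i$.*

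*Proof.* We have $f(1)=f'(1)=0$ and $f''(1)=1/4$, and $f$ is strictly convex. By (6), $L(P;M)=O(\sigma^2)$, so $B-A=O(\sigma)$. Then (7) gives $V_M(P)=O(\sigma)$. The differences $M_{yy}-M_{yi}$ are bounded below by a positive constant, which proves (a).

Consequently,
$$\frac{B_i}{\pi_i}-C_i=\sum_{l\ne i}(X_{il}+F_{il})C_l-(\varepsilon_i+\xi_i)C_i+O(\|Z\|+\sigma^2)$$
and
$$\frac{4}{\pi_k}\frac{\partial L}{\partial P_{ki}}=\Bigl\langle C_k,\frac{B_i}{\pi_i}-C_i\Bigr\rangle_i+O(\sigma^2).$$
Since $\langle C_k,C_i\rangle_i=1$, these give
$$\frac4{\pi_k}\Bigl(\frac{\partial L}{\partial P_{ki}}-\frac{\partial L}{\partial P_{kk}}\Bigr)=\Gamma_{ki}+O(\|Z\|+\sigma^2).$$
If $P_{ki}>0$, mass can be moved to $P_{kk}$ without increasing the auxiliary loss. This proves (b). In case (c) the auxiliary loss vanishes near $I$ and $P_{kk}>0$, so mass can also be moved the other way. ∎

### Proof of (1)

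Let $a=a(C)>a^*$. For $k\ne i$ put $w_{ki}=1$ if $C_{ki}>1/5$, and $w_{ki}=2$ otherwise. Each row has at most one weight equal to $1$, because $1-a<2/5$. Define
$$\bar\varepsilon_i=\sum_{l\ne i}w_{il}X_{il},\qquad\bar\xi_i=\sum_{l\ne i}w_{il}P_{il},\qquad W_i=\sum_{k\ne i}w_{ki}F_{ik}.$$
Our Lyapunov function is $N(X)=(\sum_i\pi_i\bar\varepsilon_i^{\,2})^{1/2}$. It is convex and comparable to $\|X-I\|$.

Multiply Lemma 1(b) by $\pi_kP_{ki}w_{ki}$ and sum over $k\ne i$. This gives
$$\sum_i\pi_iT_i\le O(\sigma\|Z\|+\sigma^3), \tag{10}$$
where
$$T_i=\sum_{k,l\ne i}w_{ki}F_{ik}(X_{il}+F_{il})\langle C_k,C_l\rangle_i-W_i(\varepsilon_i+\xi_i)+(\xi_i-\varphi_i)\bar\xi_i.$$
Put $\omega=\sqrt5(2a-1)>1$ and $\theta=\min\{(1+\omega^2)/2,\ 1.01\}>1$. We claim that
$$8T_i\ge\bar\xi_i^{\,2}-\bar\varepsilon_i^{\,2}/\theta. \tag{11}$$

Fix $i$ and drop it from the notation. Split $\varphi=\varphi'+\varphi''$ and $\xi=\xi'+\xi''$ into the parts of weight $1$ and weight $2$. Then $W=\varphi'+2\varphi''$ and $\bar\xi=\xi'+2\xi''$. Put $Y=3\varphi'+4\varphi''$. We bound three groups of terms.

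**Inflow.** Let $H=\sum_{k\ne i}\sqrt{w_{ki}}\,F_{ik}C_k$. Its total mass is $v=\varphi'+\sqrt2\varphi''$. All inner products of rows are nonnegative, so symmetrizing and using the AM–GM inequality gives
$$\sum_{k,l\ne i}w_{ki}F_{ik}F_{il}\langle C_k,C_l\rangle_i\ge\langle H,H\rangle_i.$$
Write $c=C_{ii}\ge a$. Cauchy–Schwarz on the coordinates other than $i$ gives
$$\langle H,H\rangle_i\ge\frac{H_i^2}c+\frac{(v-H_i)^2}{1-c}=v^2+\frac{(cv-H_i)^2}{c(1-c)}.$$
Here $c(1-c)<1/5$ and $H_i\le(1-a)\varphi'+\frac{\sqrt2}5\varphi''$. Since $\sqrt{10}\,(a-\frac15)>1.65$,
$$\langle H,H\rangle_i\ge(\varphi'+\sqrt2\varphi'')^2+(\omega\varphi'+1.65\,\varphi'')^2. \tag{12}$$
The same calculation for a single row gives $\langle C_k,C_k\rangle_i\ge1+\omega^2>2$ for $k\ne i$.

**New outflow.** Put $z=\xi''+\frac34\xi'$. Then
$$\xi\bar\xi-\tfrac18\bar\xi^2=\tfrac78\xi'^2+\tfrac52\xi'\xi''+\tfrac32\xi''^2\ge\tfrac32z^2$$
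and
$$W\xi+\varphi\bar\xi=(2\varphi'+3\varphi'')\xi'+Y\xi''\le Yz.$$
Minimizing over $z$ gives
$$-W\xi+(\xi-\varphi)\bar\xi\ge\tfrac18\bar\xi^2-\tfrac16Y^2.$$

**Old outflow.** If some $h\ne i$ has $w_{ih}=1$, put $W_h=w_{hi}F_{ih}$ and $E=\max\{W,\ 2W-4W_h\}$. Otherwise put $E=W$.

The coefficient of $X_{il}$ in $T_i$ is at least $-W$. For $l=h$ it is at least $2W_h-W$, since $\langle C_h,C_h\rangle_i>2$. In every case it is at least $-w_{il}E/2$. These terms thus sum to at least
$$-\frac{\bar\varepsilon E}2\ge-\frac{\bar\varepsilon^2}{8\theta}-\frac{\theta E^2}2.$$

**Combining the terms.** To prove (11), it now suffices to show
$$\langle H,H\rangle_i\ge\theta\bigl(\tfrac16Y^2+\tfrac12E^2\bigr). \tag{13}$$

Suppose first that $E=W$. The bracket equals $2\varphi'^2+6\varphi'\varphi''+\frac{14}3\varphi''^2$. The corresponding coefficients in (12) are at least $1+\omega^2$, $6.12$ and $4.72$. So (13) holds.

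Suppose now that $E>W$. Then $h$ exists, and $W_o=W-W_h$ exceeds $3W_h$. Put $v_h=\sqrt{w_{hi}}F_{ih}$ and $v_o=v-v_h$. From $v_h\le W_h$ and $W_o\le\sqrt2v_o$ we get
$$v_h\le v_o/2,\qquad E=2(W_o-W_h)\le2(\sqrt2v_o-v_h).$$
Also $Y\le3v$. Therefore
$$\tfrac16Y^2+\tfrac12E^2\le5.5v_o^2-(4\sqrt2-3)v_ov_h+3.5v_h^2\le5.5v_o^2.$$
Outside the coordinates $\{i,h\}$, the vector $H$ has mass at least $av_o$, while $C_i$ has mass less than $1-a-\frac15<0.08$. Cauchy–Schwarz gives
$$\langle H,H\rangle_i\ge\frac{0.72^2}{0.08}\,v_o^2=6.48\,v_o^2.$$
This proves (13), and hence (11).

**Convergence.** By (10) and (11),
$$N(P)^2\le N(X)^2/\theta+O(\sigma\|Z\|+\sigma^3).$$
Fix $q\in(\theta^{-1/2},1)$. As $\sigma=O(N(X)+\|Z\|)$, for small $\sigma$ we obtain $N(P)\le qN(X)+O(\|Z\|)$.

Every run can be written as $M_t=X_tC+Z_t$, with
$$X_0=I,\qquad X_{t+1}=\lambda X_t+(1-\lambda)P_t,\qquad Z_t=\lambda^t(M_0-C).$$
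Put $r=\lambda+(1-\lambda)q\in(\lambda,1)$. While $\sigma_t$ is small,
$$N(X_{t+1})\le rN(X_t)+O(\lambda^t\|M_0-C\|).$$
Summing this recursion gives $N(X_t)=O(r^t\|M_0-C\|)$. If $M_0$ is close enough to $C$, induction keeps $\sigma_t$ small for all $t$. Together with Lemma 1(a), this proves stability and geometric convergence. ∎

### Proof of (2)

Use (4). For small $\tau$, the matrix $C$ is positive, has accuracy $a$, and is invertible by diagonal dominance. Its mean diagonal entry tends to $(1+a)/2>0.8$, so Lemma 1(c) applies. The priors are uniform, so $F_{ik}=P_{ki}$.

Near $C$, the matrix $M$ is invertible and the auxiliary loss vanishes at every best response. Strict convexity then makes the best response unique. It therefore inherits any invariance of $M$ under permutations within $S$ and within $R$.

For an invariant matrix $P$ and groups $G,G'\in\{0,S,R\}$, let $P_{GG'}$ be the probability that a label in $G$ produces a class in $G'$ other than its own. There are eight such numbers, omitting $P_{00}$.

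Take $M=XC$, where $X$ is invariant and
$$X_{0R}=s>0,\qquad\text{the other seven }X_{GG'}\le\tau^2s. \tag{14}$$
For $s\le s_0(\tau)$, the error terms in Lemma 1(b,c) are at most $\tau^3s$. From now on, the constants in $O(\cdot)$ are independent of $\tau$ and $s$. Put
$$\Theta=s+\varphi_0+\sum P_{GG'}.$$
All $\varepsilon_i,\xi_i,\varphi_i$ are $O(\Theta)$.

**The small flows.** Dropping nonnegative terms in Lemma 1(b) gives, for all $k\ne i$,
$$P_{ki}\langle C_k,C_k\rangle_i\le\varepsilon_i+\xi_i+\varphi_k+\tau^3s. \tag{15}$$
We apply this as follows.

- For $k\in R$ and $i=0$, coordinate $k$ gives $\langle C_k,C_k\rangle_0\ge a^2n/\tau$. Hence $nP_{R0}=O(\tau\Theta)$.
- For $k=0$ and $i\in S$, the coordinates in $R$ give $\langle C_0,C_0\rangle_i\ge\tau^{-6}$. Hence $P_{0S}=O(\tau^3\Theta)$.
- For $k\in S\cup R$ and $i\in S$, coordinate $k$ gives $\langle C_k,C_k\rangle_i\ge a^2n/\tau^8$. Hence $P_{SS},P_{RS}=O(\tau^8\Theta)$.

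Also $P_{S0}+P_{R0}=\varphi_0/n=O(\tau^3\Theta)$.

Finally, take $k\in S\cup R$ and $i\in R$. Then $\langle C_k,C_k\rangle_i\ge a^2n/\tau$, and the right side of (15) is $O(\tau^2\Theta+P_{SR}+P_{RR})$. Absorbing the last two terms gives $P_{SR}+P_{RR}=O(\tau^3\Theta)$.

Thus all seven numbers other than $p=P_{0R}$ are $O(\tau^3\Theta)$. Moreover, $\varepsilon_i,\xi_i,\varphi_i=O(\tau^2\Theta)$ for $i\ne0$.

**The two large flows.** Put $g=nP_{S0}$. For $l\in R$ we have $C_{0j}/C_{lj}\le1/\tau$ for all $j$. Therefore
$$\Gamma_{0l}=p-g+O(\tau\Theta).$$

Let $\bar C_S,\bar C_R$ be the average rows of the two groups. The vectors $C_0,\bar C_S,\bar C_R$ are uniform within groups. Their masses on $(0,S,R)$ are, respectively,
$$(a,\ 1-a-\tau,\ \tau),\qquad(1-a-2\tau^8,\ a+\tau^8,\ \tau^8),\qquad(\tau,\ \tau,\ 1-2\tau).$$
Put $u=(2a-1)^2/(a(1-a))$. Then
$$\langle\bar C_S,\bar C_S\rangle_0=1+u+O(\tau),\qquad\langle\bar C_S,\bar C_R\rangle_0=O(\tau).$$
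So for $k\in S$,
$$\Gamma_{k0}=(1+u)g-s-p+O(\tau\Theta).$$

Both $\Gamma_{0l}$ and $\Gamma_{k0}$ are at least $-\tau^3s$, by Lemma 1(c). Both are also at most $O(\tau\Theta)$. This follows from Lemma 1(b) when the corresponding flow, $p$ or $g$, is positive, and from the displayed formula when it is zero.

Solving the two relations gives $p,g=s/u+O(\tau\Theta)$. Since $\Theta=s+p+g+O(\tau\Theta)$, we get $\Theta=O(s)$ and
$$p=\bigl(1/u+O(\tau)\bigr)s.$$

**Escape.** As $0.7\le a<a^*$, we have $0<u<1$. Fix $\tau$ so small that $p\ge bs$ for some $b>1$ and the other seven $P_{GG'}$ are at most $\tau^2p$.

Then $\lambda X+(1-\lambda)P$ again satisfies (14), with $s$ multiplied by at least $\lambda+(1-\lambda)b>1$. From any positive starting value, $s$ eventually exceeds $s_0(\tau)$. At that time $\|M-C\|\ge s_0(\tau)/\|C^{-1}\|$. ∎

## Appendix C. Proof of Theorem 3

Use (5). For small $\delta$, the priors are distinct, $a(C)\ge1-\epsilon$, and $C$ is invertible by diagonal dominance. Also $A_{00}\ge1/2$. Below, $\lambda,\eta,w,n$ are fixed, and $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$, uniformly over runs. We write time as a superscript.

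**Optimal $G$.** Define
$$\mu_{yi}=\sum_{j:\,M_{yj}>0}M_{yj}\log\Bigl(1+\frac{A_{ij}}{B_{ij}}\Bigr),\qquad\mu_y=\max_i\mu_{yi}.$$
Then $\partial L/\partial P_{yi}=\frac{\pi_y}2(\log2-\mu_{yi})$, understood as a one-sided derivative where necessary. At a minimizer, $P_{yi}>0$ thus implies $\mu_{yi}=\mu_y$.

Using $B_{ij}\ge\pi_yP_{yi}M_{yj}$ and then Jensen's inequality, we get for $P_{yi}>0$
$$\mu_y\le\sum_{j:\,M_{yj}>0}M_{yj}\log\Bigl(1+\frac{\pi_iC_{ij}}{\pi_yP_{yi}M_{yj}}\Bigr)\le\log\Bigl(1+\frac{\pi_i}{\pi_yP_{yi}}\Bigr). \tag{16}$$
Hence, for all $y$ and $i$,
$$\pi_yP_{yi}\le\frac{\pi_i}{e^{\mu_y}-1}. \tag{17}$$
Since $B_{00}\le1$, we also have
$$\mu_y\ge\mu_{y0}\ge M_{y0}\log\tfrac32\ge M_{y0}/3. \tag{18}$$

**Common labels rarely produce rare classes.** At $t=0$ we have $B_{yy}\le\pi_y$, so $\mu_y\ge\log(1+C_{yy})$. By (17), $P^{(0)}_{yn}=O(\delta)$ for $y<n$.

Every class below $n$ receives pseudo label $0$ with probability at least $\eta$. So for $1\le t<n$ and $y<n$,
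$$M^{(t)}_{y0}\ge(1-\lambda)\lambda^{t-1}\eta\,\bigl(1-P^{(0)}_{yn}\bigr).$$
By (18), $\mu_y$ is bounded below by a positive constant. Thus (17) gives
$$\pi_yP^{(t)}_{yi}=O(\pi_i)\qquad(t<n,\ y<n). \tag{19}$$
In particular, $P^{(t)}_{yi}=o(1)$ for $y<i$.

**The correction advances by at most one class per round.** We show by induction on $t<n$ that $P^{(t)}_{ii}=o(1)$ for all $i>t$.

Fix $i>t$ and $y<i$. For every $s<t$,
$$(P^{(s)}C)_{yi}\le P^{(s)}_{y,i-1}+P^{(s)}_{yi}+\delta=o(1).$$
This uses (19) and, when $y=i-1$, the induction hypothesis, which applies because $i-1>s$. As $M^{(0)}_{yi}=0$, it follows that $M^{(t)}_{yi}=o(1)$. Using (19) again,
$$B_{i-1,i}\le\sum_{y\ge i}\pi_y+\sum_{y<i}\pi_yP^{(t)}_{y,i-1}M^{(t)}_{yi}=o(\pi_{i-1}).$$
On the other hand, $A_{i-1,i}=\pi_{i-1}w/4$ and $M^{(t)}_{ii}\ge\lambda^t$. Therefore $\mu_i\ge\mu_{i,i-1}\to\infty$, and (17) gives $P^{(t)}_{ii}=o(1)$.

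Now fix $\delta\le w/4$ so small that $P^{(t)}_{nn}\le w/4$ for all $t<n$, and $4n\delta/w<\eta/12$.

**The label never returns.** Let $t\ge n$, and suppose $P^{(s)}_{nn}\le w/4$ for all $s<t$. Then $(P^{(s)}C)_{nn}\le w/2$ and $(P^{(s)}C)_{n0}\ge\eta(1-w/4)$ for those $s$. Hence
$$M^{(t)}_{nn}\le\lambda^n+w/2\le w,\qquad M^{(t)}_{n0}\ge(1-\lambda^n)(1-w/4)\,\eta\ge\eta/2.$$
By (18), $\mu_n\ge\eta/6$.

Suppose that $P^{(t)}_{nn}>w/4$, and apply the first inequality of (16) with $y=i=n$. For the term $j=n$, use that $x\mapsto x\log(1+4/(wx))$ is increasing. For the other terms, use $\log(1+x)\le x$ and $C_{nj}=\delta$. This gives
$$\mu_n\le w\log(1+4/w^2)+4n\delta/w<\eta/6,$$
a contradiction. By induction, $P^{(t)}_{nn}\le w/4\le\epsilon$ for every $t$. ∎
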